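\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short convergence proof for heavy-ball type methods\\ based on curve searches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the curve search framework of Donnini, Lapucci and Mansueto for smooth unconstrained optimization. Its global convergence theorem has three forms, one monotone and two nonmonotone. We obtain all three from one short argument: take the limit of a block of consecutive iterates, and examine the first step of the block that ends at the limiting reference value. The proof uses neither the mean value theorem nor the backward induction of Grippo, Lampariello and Lucidi, and it requires the curves to be differentiable only at their starting point. For quadratic curves, we also give a direct proof of the $\mathcal O(\epsilon^{-2})$ complexity bound, which improves the constant and covers nonmonotone searches.
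\end{abstract}

\noindent\textbf{Keywords:} Curve search $\cdot$ Nonmonotone Armijo rule $\cdot$ Global convergence $\cdot$ Complexity bounds

\noindent\textbf{Mathematics Subject Classification (2020):} 90C26 $\cdot$ 90C30 $\cdot$ 65Y20

\section{Introduction}

We consider the unconstrained problem
\begin{equation*}
  \min_{x\in\mathbb R^n} f(x),
\end{equation*}
with a continuously differentiable and possibly nonconvex objective $f:\mathbb R^n\to\mathbb R$.

The step of Polyak's heavy-ball method \cite{polyak} need not be a descent direction, so shortening it may fail to decrease $f$. Donnini, Lapucci and Mansueto \cite{dlm} therefore backtrack along a curve that ends at the tentative update but leaves the current point in a gradient-related direction. Earlier curvilinear methods include \cite{flr,goldfarb}, and an extension to convex constraints is given in \cite{dm}.

The main theorem of \cite{dlm} is the global convergence of this scheme. With the monotone Armijo rule, all accumulation points are stationary \cite[Proposition~2]{dlm}. With the nonmonotone rule of Grippo, Lampariello and Lucidi \cite{gll}, at least one is stationary \cite[Proposition~4]{dlm}, and all are under a further condition on the curves \cite[Proposition~5]{dlm}. For quadratic curves, a complexity bound is proved as well \cite[Proposition~8]{dlm}.

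The proofs in \cite{dlm} have three technical parts. The first applies the mean value theorem at the last rejected stepsize and passes to the limit in the velocities of the curves. The second is the induction of \cite{gll}, which carries two limit relations backwards from the indices attaining the nonmonotone maximum and then sums the displacements. This induction is still used in recent analyses; see \cite[Lemma~3.7]{lms}. The third is the computation of a Lipschitz constant for the derivative of $f$ along a parabola.

The contribution of this note is a proof that needs none of these parts. We let a block of consecutive iterates converge before making any estimate. What remains is a finite list of points, and the three convergence statements follow by choosing one index in that list. For the complexity bound, we apply the descent lemma to $f$ itself. That lemma is the only result we quote.

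Several ingredients are classical. That a stepsize passing the Armijo test strictly at one point also passes it nearby is the idea behind Polak's convergence proofs \cite{polak}; see \cite[Proposition~4.5]{ls} for a recent local argument of this kind with momentum. Olikier \cite{olikier} notes that differentiability of a curve at zero suffices for backtracking to terminate. Taking a joint limit of an iterate and its successor goes back at least to Zangwill \cite{zangwill}, and the monotonicity of the reference values is from \cite{gll}. The closest relative of our final step that we know is \cite[Lemma~3.8]{lms}, which reasons similarly on the iterates themselves, in the special case where the reference values reach their limit in finite time. The point of our proof is that, on the limit block, such reasoning settles the general case.

Section~\ref{sec:general} describes the method and proves global convergence. Section~\ref{sec:quad} treats quadratic curves and their complexity. Section~\ref{sec:hb} specializes the results to the heavy-ball direction, and Section~\ref{sec:concl} concludes.

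\section{Descent methods based on curvilinear searches}
\label{sec:general}

A search curve $\gamma(\cdot\,;z):[0,1]\to\mathbb R^n$ is specified by a triple $z=(x,d,\xi)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^p$, made of a point, a direction and an auxiliary parameter. Starting from $x^0$, the method selects $d_k$ and $\xi_k$ and sets
\begin{equation}\label{eq:update}
  z_k=(x^k,d_k,\xi_k),\qquad \gamma_k=\gamma(\cdot\,;z_k),\qquad x^{k+1}=\gamma_k(t_k).
\end{equation}
It stops if $\nabla f(x^k)=0$.

\begin{assumption}\label{ass:curve}
The family $\gamma$ has the following properties:
\begin{enumerate}[(a)]
  \item for each fixed $t\in[0,1]$, the map $z\mapsto\gamma(t;z)$ is continuous;
  \item for each fixed $z=(x,d,\xi)$, we have $\gamma(0;z)=x$, and $\gamma(\cdot\,;z)$ has right derivative $d$ at $t=0$.
\end{enumerate}
\end{assumption}

This is weaker than \cite[Assumption~1]{dlm}, where the velocity must also exist everywhere and be continuous in $(t,z)$.

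\begin{definition}
The curves $\{\gamma_k\}$ are \emph{gradient-related} if there are constants $c_1,c_2>0$ with
\begin{equation}\label{eq:gr}
  \nabla f(x^k)^\top d_k\le -c_1\|\nabla f(x^k)\|^2,\qquad \|d_k\|\le c_2\|\nabla f(x^k)\|\qquad\text{for all }k.
\end{equation}
\end{definition}

\subsection{Curve searches}

Fix $\Delta_0\in(0,1]$, $\sigma,\delta\in(0,1)$ and an integer $M\ge0$. The \emph{reference value} at iteration $k$ is
\begin{equation*}
  R_k=\max_{0\le i\le m(k)}f(x^{k-i}),\qquad\text{where}\quad m(0)=0,\quad 0\le m(k+1)\le\min\{m(k)+1,M\}.
\end{equation*}
The Armijo-type curve search goes through the \emph{trial steps} $\Delta_0,\delta\Delta_0,\delta^2\Delta_0,\dots$ and returns as $t_k$ the first one that satisfies
\begin{equation}\label{eq:armijo}
  f(\gamma_k(t))\le R_k+\sigma t\,\nabla f(x^k)^\top d_k.
\end{equation}
The monotone search is the case $M=0$, in which $R_k=f(x^k)$.

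\begin{proposition}\label{prop:step}
Let Assumption~\ref{ass:curve} hold, and let $\bar z=(\bar x,\bar d,\bar\xi)$ satisfy $\nabla f(\bar x)^\top\bar d<0$. There are $\tau>0$ and a neighborhood $U$ of $\bar z$ such that, whenever $z_k\in U$, the search terminates with $t_k\ge\tau$.
\end{proposition}

\begin{proof}
Set $h(t,z)=f(\gamma(t;z))-f(x)-\sigma t\,\nabla f(x)^\top d$. At $t=0$, the function $h(\cdot,\bar z)$ vanishes and has right derivative $(1-\sigma)\nabla f(\bar x)^\top\bar d<0$. Hence $h(\tau,\bar z)<0$ for some trial step $\tau$. By continuity, $h(\tau,\cdot)<0$ on a neighborhood $U$ of $\bar z$. If $z_k\in U$, then $\tau$ satisfies \eqref{eq:armijo}, because $f(x^k)\le R_k$. The search thus stops at $\tau$ or earlier.
\end{proof}

Taking $\bar z=z_k$ shows that the method is well defined for gradient-related curves.

\subsection{Convergence analysis}

The remaining hypotheses are those of \cite{dlm}.

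\begin{assumption}\label{ass:level}
The set $\mathcal L_0=\{x\in\mathbb R^n\mid f(x)\le f(x^0)\}$ is compact.
\end{assumption}

\begin{assumption}\label{ass:xi}
The parameters $\xi_k$ form a bounded sequence.
\end{assumption}

Parts (i), (ii) and (iii) of the following result contain Propositions 2, 4 and 5 of \cite{dlm}, respectively.

\begin{proposition}[Global convergence]\label{prop:main}
Let Assumptions~\ref{ass:curve}--\ref{ass:xi} hold, and let $\{x^k\}$ be an infinite sequence generated by \eqref{eq:update} with gradient-related curves and the search \eqref{eq:armijo}. Then $\{x^k\}$ has accumulation points, and:
\begin{enumerate}[(i)]
  \item if $M=0$, all of them are stationary;
  \item for any $M$, at least one of them is stationary;
  \item for any $M$, all of them are stationary if there is $y:\mathbb R_+\to\mathbb R_+$ with $\lim_{u\downarrow0}y(u)=0$ and
  \begin{equation}\label{eq:forcing}
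    \|\gamma_k(t)-x^k\|\le y(t\|d_k\|)\qquad\text{for all $k$ and all $t\in[0,1]$.}
  \end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:gr} and \eqref{eq:armijo}, $f(x^{k+1})\le R_k$. As $m(k+1)\le m(k)+1$, we get $R_{k+1}\le\max\{f(x^{k+1}),R_k\}=R_k$, and so
\begin{equation}\label{eq:level}
  f(x^k)\le R_k\le f(x^0)\qquad\text{for all }k.
\end{equation}
Thus the iterates stay in the compact set $\mathcal L_0$, and $R_k$ decreases to a finite limit $R$. By \eqref{eq:gr} and Assumption~\ref{ass:xi}, $\{z_k\}$ is bounded.

Let $\bar x$ be any accumulation point of $\{x^k\}$. Since the blocks $(z_k,\dots,z_{k+M+1})$ are bounded, there is an infinite index set $K$ along which
\begin{equation*}
  z_{k+i}\to\bar z_i=(\bar x_i,\bar d_i,\bar\xi_i)\quad(i=0,\dots,M+1),\qquad\text{with }\bar x_0=\bar x.
\end{equation*}
Taking limits in $R_{k+M+1}\le\max\{f(x^{k+1}),\dots,f(x^{k+M+1})\}$ shows that some $j\in\{0,\dots,M\}$ satisfies
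\begin{equation}\label{eq:j}
  f(\bar x_{j+1})\ge R.
\end{equation}
Choose the smallest such $j$.

We claim that $\bar x_j$ is stationary. Otherwise $\nabla f(\bar x_j)^\top\bar d_j<0$ by \eqref{eq:gr}, and Proposition~\ref{prop:step} gives $t_{k+j}\ge\tau>0$ for all large $k\in K$. For these $k$, \eqref{eq:armijo} yields
\begin{equation*}
  f(x^{k+j+1})\le R_{k+j}+\sigma\tau\,\nabla f(x^{k+j})^\top d_{k+j}.
\end{equation*}
In the limit, $f(\bar x_{j+1})\le R+\sigma\tau\,\nabla f(\bar x_j)^\top\bar d_j<R$, contradicting \eqref{eq:j}.

If $M=0$, then $j=0$, which proves (i). For any $M$, $\bar x_j$ is an accumulation point of $\{x^k\}$, which proves (ii). Finally, $0<t_{k+j}\|d_{k+j}\|\le c_2\|\nabla f(x^{k+j})\|\to0$ along $K$, so \eqref{eq:forcing} implies $\bar x_{j+1}=\bar x_j$. If $j\ge1$, then $j-1$ would also satisfy \eqref{eq:j}. Hence $j=0$, which proves (iii).
\end{proof}

\section{Quadratic search curves}
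\label{sec:quad}

We now take as parameter a second direction $\xi=s\in\mathbb R^n$ and consider the parabolas of \cite{dlm},
\begin{equation}\label{eq:quad}
  \gamma(t;x,d,s)=x+td+t^2(s-d)=x+t\big((1-t)d+ts\big).
\end{equation}
They join $x$ to $x+s$ and satisfy Assumption~\ref{ass:curve}, so Proposition~\ref{prop:main} covers them.

\begin{remark}
Condition \eqref{eq:forcing} cannot be dropped from Proposition~\ref{prop:main}(iii), even for these curves. Take $f(x)=x^2/2$ on $\mathbb R$, $M=1$, $m(k)=\min\{k,1\}$, $\Delta_0=1$ and $\sigma=1/4$. With $u_i=1+2^{-i}$ and $v_i=2^{-i-1}$, define
\begin{equation*}
  x^{2i}=u_i,\qquad x^{2i+1}=v_i,\qquad d_k=-x^k,\qquad s_k=x^{k+1}-x^k.
\end{equation*}
Then $R_{2i}=R_{2i+1}=u_i^2/2$. At $t=1$, the test \eqref{eq:armijo} reads $2v_i^2\le u_i^2$ for $k=2i$, and $v_i^2/2\le u_i^2-u_{i+1}^2=v_i(u_i+u_{i+1})$ for $k=2i+1$. Both inequalities hold, so the method generates this sequence. All the other hypotheses are satisfied, but the accumulation point $1$ is not stationary.
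\end{remark}

\subsection{Complexity analysis}

Call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$. For such a function, the descent lemma \cite{bertsekas} states that
\begin{equation}\label{eq:descent}
  f(x+v)\le f(x)+\nabla f(x)^\top v+\tfrac L2\|v\|^2\qquad\text{for all }x,v\in\mathbb R^n.
\end{equation}
We adopt \cite[Assumption~4]{dlm}.

\begin{assumption}\label{ass:ds}
For some $c>0$ and all $k$, $\max\{\|d_k\|,\|s_k\|\}\le c\|\nabla f(x^k)\|$.
\end{assumption}

\begin{proposition}\label{prop:complexity}
Let $f$ be $L$-smooth and bounded below by $f^\star$. Run the method \eqref{eq:update} with gradient-related curves of the form \eqref{eq:quad} and the search \eqref{eq:armijo}, and let Assumption~\ref{ass:ds} hold. Set
\begin{equation*}
  \bar\Delta=\frac{2c_1(1-\sigma)}{4c+c^2L},\qquad t_{\min}=\min\{\Delta_0,\delta\bar\Delta\}.
\end{equation*}
Then $t_k\ge t_{\min}$ at every iteration. For each $\epsilon>0$, the first index $k_\epsilon$ with $\|\nabla f(x^{k_\epsilon})\|<\epsilon$ satisfies
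\begin{equation}\label{eq:bound}
  k_\epsilon\le\frac{(M+1)\,(f(x^0)-f^\star)}{\sigma c_1t_{\min}\,\epsilon^2}.
\end{equation}
\end{proposition}

\begin{proof}
Write $g=\nabla f(x^k)$ and let $t\in[0,1]$. The second form in \eqref{eq:quad} gives $\|\gamma_k(t)-x^k\|\le tc\|g\|$. By \eqref{eq:descent} and \eqref{eq:gr},
\begin{align*}
  f(\gamma_k(t))-f(x^k)-\sigma t\,g^\top d_k
  &\le(1-\sigma)t\,g^\top d_k+t^2g^\top(s_k-d_k)+\tfrac L2t^2c^2\|g\|^2\\
  &\le t\|g\|^2\Big(\tfrac t2(4c+c^2L)-c_1(1-\sigma)\Big).
\end{align*}
Every rejected trial step therefore exceeds $\bar\Delta$, and so $t_k\ge t_{\min}$.

Put $\eta=\sigma c_1t_{\min}\epsilon^2/(M+1)$. We show that $f(x^k)\le f(x^0)-k\eta$ for all integers $0\le k\le k_\epsilon$, where $k_\epsilon=\infty$ is allowed for now. This is clear for $k=0$. If it holds up to some $k<k_\epsilon$, then $R_k\le f(x^0)-(k-M)\eta$, and \eqref{eq:armijo} gives
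\begin{equation*}
  f(x^{k+1})\le R_k-(M+1)\eta\le f(x^0)-(k+1)\eta.
\end{equation*}
Since $f\ge f^\star$, it follows that $k_\epsilon\eta\le f(x^0)-f^\star$, which is \eqref{eq:bound}.
\end{proof}

\begin{remark}
Proposition~8 of \cite{dlm} is the bound \eqref{eq:bound} for $M=0$, under Assumption~\ref{ass:level}, with $\bar\Delta$ replaced by $2c_1(1-\sigma)/(4c+37c^2L)\le\bar\Delta$. It thus follows from Proposition~\ref{prop:complexity}. Each search tests at most $1+\log_{1/\delta}(\Delta_0/t_{\min})$ points, so the number of function evaluations is also $\mathcal O(\epsilon^{-2})$.
\end{remark}

\begin{remark}
Both halves of the proof adapt known arguments. The descent lemma of the ambient space is used in a similar way for retractions in \cite{bac}. A fixed decrease over each $M+1$ iterations is familiar from nonmonotone line searches \cite{cst,dai}.
\end{remark}

\section{The heavy-ball direction}
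\label{sec:hb}

The globalized heavy-ball method of \cite{dlm} uses the curves \eqref{eq:quad} with gradient-related $d_k$ and
\begin{equation*}
  s_k=-\alpha\nabla f(x^k)+\beta(x^k-x^{k-1}),\qquad\alpha,\beta>0,
\end{equation*}
where we set $x^{-1}=x^0$. The derivation of \eqref{eq:level} did not use Assumption~\ref{ass:xi}. Under Assumption~\ref{ass:level}, we therefore have
\begin{equation*}
  \|s_k\|\le\alpha\max_{x\in\mathcal L_0}\|\nabla f(x)\|+\beta\operatorname{diam}\mathcal L_0 .
\end{equation*}
Assumption~\ref{ass:xi} is then automatic, and parts (i) and (ii) of Proposition~\ref{prop:main} apply for every choice of $\alpha$ and $\beta$. As in \cite{dlm}, condition \eqref{eq:forcing} and Assumption~\ref{ass:ds} remain additional hypotheses, since the momentum term need not be small when the gradient is.

\section{Conclusions}
\label{sec:concl}

Global convergence of Armijo-type curve searches follows from two observations. Near a descent curve, one fixed trial step is always acceptable. In the limit of $M+2$ consecutive iterates, some step must end at the limiting reference value, and it can only start from a stationary point. These give the monotone and nonmonotone results of \cite{dlm} together, with less regularity of the curves. For quadratic curves, one application of the descent lemma gives the stepsize bound behind the complexity result.

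\end{document}
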